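# THE WIDTH NEEDED TO TRAIN FAIR MULTITASK REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shared representation that is too narrow for all tasks can abandon a minority of them. A common remedy is to put more weight on poorly served tasks, but the resulting objectives are nonconvex. We determine how much over-parameterization makes them safe to optimize locally. We consider linear representations, strongly convex task losses with condition number $\kappa$, and objectives that add up increasing costs of these losses. Parameters $q_0,q_1$ measure the inequality aversion of the costs, and $\chi$ measures their nonconvexity. We prove that, over this class, every second-order stationary point of width $R$ is as good as the best representation of width $r$ if and only if
$$R\ \ge\ \chi^2\kappa^2(r+2q_0)+2\kappa q_1 .$$
The class includes Gaussian single-index tasks with unknown links and nonlinear heads. For bounded $\chi$ and $\kappa$, width $\mathcal O(r+\varepsilon^{-1}\log(e/\alpha))$ suffices to approximate, within a factor $1+\varepsilon$, the best width-$r$ risk of the worst hidden group holding an $\alpha$ fraction of the tasks. For small fixed $\alpha$ and $\varepsilon$, improving the order of the second term is NP-hard.

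***Index Terms*—** multitask learning, fairness, over-parameterization, nonconvex landscapes, single-index models

## 1. INTRODUCTION

In multitask learning (MTL), many tasks share a limited number of features. Li and Oymak [1] studied linear tasks that form a majority and a minority on orthogonal subspaces. They showed that a narrow representation can explain almost nothing for the minority, whereas one that holds both subspaces can serve both groups. They identified fairness as a benefit of over-parameterization and left nonlinear tasks open.

Their guarantee concerns the global minimizer of a model that fits every task. When no narrow model fits every task, minimizing the average risk can require width of order $1/\alpha$ before a minority of relative size $\alpha$ receives anything (Section 3.3). One can instead train on a fair objective, such as a power of the risks [3], a worst-group risk [4], or a proportionally fair utility [5]. These objectives have local minima in which some tasks hold on to their features and the others stay unserved. We therefore ask: *How wide must a representation be so that local training cannot end at an unfair solution?*

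Our benchmark is the globally best representation of a smaller width $r$. We make no assumption on the group structure, the diversity of the tasks, or the rank of their parameters. Our results are the following.

- For well-conditioned convex losses and the costs defined in Section 2, we find the exact worst-case width at which all second-order stationary points meet the benchmark. It does not depend on the number of tasks, the dimension, or the imbalance.
- The result covers Gaussian single-index tasks with unknown links and arbitrary heads. For fixed conditioning and links, protecting all hidden groups costs width logarithmic in the imbalance. Unless P = NP, no efficient method avoids this cost.
- Fairness can also help optimization. For isotropic inputs and polynomial links of degree at most four, two extra features suffice under proportional fairness. Under the average risk, no fixed number does.

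### 1.1. Prior Art

**Fair representations.** Huang et al. [2] also relate width to the learning of rare tasks, and analyze a linear model with orthogonal tasks. In fair PCA, semidefinite programming matches the optimum using one extra dimension for two known groups [6] and $\mathcal O(\sqrt K)$ extra dimensions for $K$ groups [7]. Song et al. [8] give hardness results and a bicriteria approximation for the min-max error. These are guarantees for particular algorithms under the Euclidean loss. Zalcberg and Wiesel [9] exclude bad local minima for a factorized fair PCA objective with orthogonal targets.

**Landscapes of factorized models.** Baldi and Hornik [10] treat the average squared loss. The closest result to ours is due to Ha, Liu and Barber [11]. For a smooth, strongly convex function of a matrix, they show that rank about $\kappa^2r$ lets second-order stationary points compete with rank $r$. This is essentially the case $\chi=1$, $q_0=q_1=0$ of our upper bound; see also [12]. Fair objectives need not be well conditioned, and with nonlinear heads they need not be convex in the predictors. We combine their type of spectral comparison with an averaging of second-order conditions, as in [13], and with a separate bound on what a competitor can gain. Optimization over subspaces with nonparametric heads is studied for one task in [14]. Our NP-hardness proof uses the search for a sign vector in a subspace, as does [15].

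## 2. PROBLEM SETUP

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $P_V$ for the orthogonal projection onto $V$. We identify a representation $B\in\mathbb R^{R\times d}$ with its row space $V$, and call $\dim V$ its width.

Task $t\in[T]$ has a $C^2$ loss $\mathcal L_t:\mathbb R^d\to[0,\infty)$, normalized by $\mathcal L_t(0)=1$. We assume that, for some $\mu_t>0$,
$$2\mu_t I\preceq\nabla^2\mathcal L_t\preceq2\kappa\mu_t I. \tag{1}$$
After fitting its head, the task has loss $\ell_t(V)=\min_{\beta\in V}\mathcal L_t(\beta)\in[0,1]$. The training objective is
$$F(V)=\frac1T\sum_{t=1}^T\psi_t(\ell_t(V)).$$
Each *cost* $\psi_t$ is $C^1$ on $[0,1)$, and is $C^2$ with positive derivative on $(0,1)$. At $1$ it is either $C^1$ or tends to $+\infty$. We assume that, for $0<x\le y<1$,
$$\frac{\psi_t''(x)}{\psi_t'(x)}\le\frac{q_0}{x}+\frac{q_1}{1-x}, \tag{2}$$
$$\psi_t'(x)\le\chi\,\psi_t'(y). \tag{3}$$
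Here $q_0,q_1\ge0$ and $\kappa,\chi\ge1$.

The derivative $\psi_t'$ is the weight that training gives to task $t$. Condition (2) limits how fast this weight rises with the loss, and (3) limits how far it can fall. Convex costs have $\chi=1$. The cost $x^p$, $p\ge1$, has $(q_0,q_1)=(p-1,0)$. The proportionally fair cost $-\ln(1-x)$ has $(q_0,q_1)=(0,1)$. Multiplying a cost by a positive constant changes none of the parameters.

For unit vectors $v\in V$ and $w\perp V$, let $V_\xi=(I+\xi wv^\top)V$. If $F(V)<\infty$, then (see Section 4.2)
$$F(V_\xi)=F(V)+F_1\xi+F_2\xi^2+o(\xi^2).$$
We call such a $V$ *$\delta$-stationary* if $|F_1|\le\delta$ and $F_2\ge-\delta$ for all $v,w$. We call it *stationary* if this holds with $\delta=0$. Local minima and second-order stationary points are stationary in this sense. For smooth $F$, trust-region methods reach a $\delta$-stationary point in $\mathcal O(\delta^{-3})$ iterations, with a constant depending on $F$ [16].

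## 3. MAIN RESULTS

Fix the benchmark width $r\ge1$ and define
$$R^\star=\chi^2\kappa^2(r+2q_0)+2\kappa q_1 .$$
We first show that $R^\star$ is the exact threshold and then apply it. All proofs are in Section 4.

### 3.1. Underparameterized Training

**Theorem 1** *Let $r\le R<R^\star$. For every sufficiently small $\eta>0$, some instance satisfying (1)–(3), with $d=R+r$, has a strict local minimum $V$ of width $R$ with $F(V)>F(V^\perp)$. Its tasks form two groups, with $\ell_t(V)=\eta$ on the first and $\ell_t(V)=1-\eta$ on the second.*

The groups lie on nearly orthogonal subspaces, much as in [1]. Here, however, capacity is not the obstacle: the complement $V^\perp$ has width $r$ and scores better.

### 3.2. Overparameterized Training

**Theorem 2** *Assume (1)–(3) and let $R\ge R^\star$. Every $\delta$-stationary $V$ of width $R$ obeys*
$$F(V)\le\min_{\dim W=r}F(W)+2\kappa R\delta .$$

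Ill-conditioning and nonconvexity multiply $r$, while inequality aversion only adds a term independent of $r$.

### 3.3. Nonlinear Tasks and Hidden Groups

We apply Theorem 2 to three kinds of task risk $\mathcal R_t(V)$.

**(M1) Linear heads.** Let $\mathcal R_t=c_t\ell_t$ with arbitrary scales $c_t>0$, and set $\chi=1$. This includes the excess risk of linear regression when each task has its own input covariance, of condition number at most $\kappa$. It also includes the empirical squared loss with arbitrary labels, when the sample covariances obey the same bound.

**(M2) Nonlinear heads.** Let $\mathbf x\sim\mathcal N(0,\Sigma_t)$, where $\Sigma_t$ has condition number at most $\kappa$. Let the label be $f_t(\theta_t^\top\mathbf x)$ plus independent centered noise. Normalize $\theta_t^\top\Sigma_t\theta_t=1$ and $\operatorname{Var}f_t=1$; moments of links refer to a standard Gaussian argument. The head may be any function of $B\mathbf x$, and $\mathcal R_t$ is the least excess squared risk. Set
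$$\chi=\max_t\ \mathbb E[f_t'^2]/(\mathbb Ef_t')^2,$$
assumed finite. For ReLU links, $\chi=2$.

**(M3) Nonlinear heads on a logarithmic scale.** For the same data and heads, let $\mathcal R_t$ be minus the logarithm of the explained variance. Set $\chi=\max_t\mathbb E[f_t'^2]$, assumed finite. Links with $\mathbb Ef_t'=0$ are now allowed.

Let $\phi$ be convex and $C^1$ on $[0,\infty)$, and $C^2$ with $\phi'>0$ on $(0,\infty)$. We say that $\phi$ has *aversion* $q$ if $x\phi''(x)\le q\phi'(x)$. Define
$$R_q=\begin{cases}\chi^2\kappa^2(r+2q)&\text{in (M1), (M2)},\\ \chi^2\kappa^2(r+2q)+2\kappa(q+1)&\text{in (M3)}.\end{cases}$$

**Corollary 1** *In each model, if $\phi$ has aversion $q$ and $R\ge R_q$, then every stationary point of $\frac1T\sum_t\phi(\mathcal R_t)$ of width $R$ has objective value at most that of every representation of width $r$.*

The objective uses only the risks, so the links need not be known. For isotropic ReLU tasks, width $4(r+2q)$ suffices.

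As in [1], suppose that group assignments are unknown. Define
$$\mathrm{Worst}_\alpha(V)=\max\Big\{\sum_t\pi_t\mathcal R_t(V):\ 0\le\pi_t\le\tfrac1{\alpha T},\ \sum_t\pi_t=1\Big\}.$$
When $\alpha T$ is an integer, this is the largest average risk of any group of at least $\alpha T$ tasks. For $p\ge1$, we train on a smoothed form of its variational formula [17]:
$$J(V,\tau)=\tau+\frac1{\alpha T}\sum_t\Big[(\tau^p+\mathcal R_t(V)^p)^{1/p}-\tau\Big].$$

**Corollary 2** *In each model, let $\alpha\in(0,1]$, $\tau_0>0$ and $R\ge R_{p-1}$. Suppose that $V$ has width $R$ and is stationary for $J(\cdot,\tau)$, and that $\tau$ minimizes $J(V,\cdot)$ on $[\tau_0,\infty)$. Then*
$$\mathrm{Worst}_\alpha(V)\le(e/\alpha)^{1/p}\min_{\dim W=r}\mathrm{Worst}_\alpha(W)+\tau_0 .$$

The floor $\tau_0$ can be arbitrarily small. For $\varepsilon\le1$, the choice $p=\ln(e/\alpha)/\ln(1+\varepsilon)$ gives the factor $1+\varepsilon$. Isotropic linear tasks then need only $\mathcal O(\varepsilon^{-1}\ln(e/\alpha))$ extra features.

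Average-risk training can need exponentially more. Spread the majority evenly over the vectors $(e_0\pm e_i)/\sqrt2$, $i\in[n]$, where $n<(1-\alpha)/(2\alpha)$. Place an $\alpha$ fraction of the tasks at $e_{n+1}$. This direction has the smallest eigenvalue of the tasks' second-moment matrix. So the average-risk minimizer leaves the minority with risk $1$ at every width up to $n+1$. Yet $\operatorname{span}(e_0,e_{n+1})$ gives every task risk at most $1/2$.

### 3.4. When a Few Extra Features Suffice

Theorem 1 chooses the worst costs in the class. We now fix one cost $\psi$ for all tasks, and take isotropic losses $\mathcal L_t(\beta)=\|\beta-\theta_t\|^2$ with $\|\theta_t\|=1$.

An integer $s\ge0$ *suffices* if, for every instance and every $r$, all stationary points of width $r+s$ are as good as the best representation of width $r$. It *fails* if some strict local minimum violates this.

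**Theorem 3** *If $\psi$ is not convex, every $s$ fails. If $\psi$ is convex, put*
$$Q=2\sup_{0<x<1}\min(x,1-x)\,\frac{\psi''(x)}{\psi'(x)}.$$
*Then every $s<Q$ fails and every $s\ge2Q$ suffices.*

For $\psi(x)=x^p$, Theorems 2 and 3 give the exact condition $s\ge2(p-1)$. They also settle *$\gamma$-fair training* [5]. This maximizes $\sum_tU(\text{explained variance of task }t)$, where $U'(z)=z^{-\gamma}$. The case $\gamma=0$ is average-risk training, and $\gamma=1$ is proportional fairness.

**Corollary 3** *Consider isotropic Gaussian single-index tasks with nonlinear heads and arbitrary unit-variance polynomial links of degree at most $k$, where $k\ge4$. For $\gamma$-fair training with $\gamma\ge0$, the number $s$ suffices if*
$$\gamma\ge k/4\qquad\text{and}\qquad s\ge2+2(\gamma-1)k,$$
*and fails otherwise.*

Thus a bounded amount of over-parameterization works only when the objective is fair enough.

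### 3.5. Computational Limits

**Theorem 4** *(a) There is an absolute $c_0>0$ with the following property. Fix $\alpha,\varepsilon\in(0,c_0]$ and an integer $0\le s\le c_0\varepsilon^{-1}\ln(1/\alpha)$. Given $r$, $\tau$ and rational vectors $\theta_t$, with $\mathcal R_t(V)=\operatorname{dist}(\theta_t,V)^2$, it is NP-hard to distinguish these cases:*

- *some representation of width $r$ gives every task risk at most $\tau$;*
- *every $V$ of width $r+s$ has $\mathrm{Worst}_\alpha(V)>(1+\varepsilon)\tau$.*

*(b) Assume the exponential time hypothesis and fix any $R$. For isotropic Gaussian tasks with link $(z^2-1)/\sqrt2$ and nonlinear heads, no polynomial-time algorithm always finds a representation of width $R$ whose average risk is at most that of the best single feature.*

By (a), the extra width in Corollary 2 cannot be reduced in order by any efficient method, unless P = NP. Part (b) contrasts with Corollary 3. On the same tasks, under proportional fairness, every stationary point of width three matches the best single feature.

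## 4. PROOFS

### 4.1. Proof of Theorem 1

Write points as $(x,y)\in V\times V^\perp$, and subspaces near $V$ as graphs $V_X=\{(x,Xx)\}$. Suppose that a loss equals $a\|x-\beta\|^2+b\|y-\zeta\|^2$ near $(\beta,0)$. Minimizing over $x$ gives
$$\ell(V_X)=\ell(V)-2b\,\zeta^\top X\beta+b\|X\beta\|^2-\tfrac{b^2}{a}\|X^\top\zeta\|^2+\mathcal O(\|X\|^3).$$
A *block* has one such task for each choice of signs in $\beta=(\pm\sqrt\lambda,\dots,\pm\sqrt\lambda)$ and $\zeta=(\pm\sqrt\nu,\dots,\pm\sqrt\nu)$, all with the same cost $\psi$. Evaluate $\psi'$ and $\rho=\psi''/\psi'$ at $\ell(V)$. Averaging over the signs, the mean cost of the block changes by
$$\psi'\cdot\Big(b\lambda-\frac{b^2\nu}{a}+2\rho b^2\lambda\nu\Big)\|X\|_F^2+o(\|X\|^2). \tag{4}$$

**Losses.** Take $\dim V=R$, $\dim V^\perp=r$, and two blocks. Block A has quadratic losses with $a=1$, $b=\kappa$, $\lambda=(1-\eta)/R$ and $\nu=\eta/(\kappa r)$.

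Block B has losses $h(\|x-\beta\|)+\|y-\zeta\|^2$. Here $h(0)=h'(0)=0$, and $h''$ is continuous with values in $[2,2\kappa]$, equal to $2\kappa$ near $0$ and to $2$ on $[\eta,\infty)$. So (1) holds, and locally $a=\kappa$, $b=1$. Set $\nu=(1-\eta)/r$ and choose $\lambda$ so that $h(\|\beta\|)=\eta$. Since $h(z)=z^2+\mathcal O(\eta z)$, we have $R\lambda/\eta\to1$ as $\eta\to0$.

All losses equal $1$ at the origin. The two blocks have losses $(\eta,1-\eta)$ at $V$ and $(1-\eta,\eta)$ at $V^\perp$.

**Costs.** Let $\Gamma(z)=(1-|z|/\eta^2)_+$, and let $\sigma$ be a continuous probability density supported on $[2\eta,3\eta]$. Define the costs by $\psi_A'(\eta)=\psi_B'(1-\eta)=1$ and
$$(\ln\psi_A')'(x)=\frac{q_0\Gamma(x-\eta)}{x}-\sigma(x)\ln\chi,$$
$$(\ln\psi_B')'(x)=\frac{q_1\Gamma(x-1+\eta)}{1-x}-\sigma(1-x)\ln\chi .$$
Both satisfy (2) and (3). The terms with $\Gamma$ integrate to $\mathcal O(\eta)$. Hence, as $\eta\to0$,
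$$\psi_A(1-\eta)-\psi_A(\eta)\to1/\chi,\qquad\psi_B(1-\eta)-\psi_B(\eta)\to\chi .$$

Give the blocks the costs $\psi_A$ and $\pi\psi_B$, with $\pi>0$. Then $2[F(V)-F(V^\perp)]\to\pi\chi-1/\chi$. The sum of the two coefficients in (4) tends to
$$\frac{\kappa^2(r+2q_0)-\pi(R-2\kappa q_1)}{\kappa Rr}.$$
Because $R<R^\star$, both limits are positive for $\pi$ slightly above $\chi^{-2}$. ∎

### 4.2. Proof of Theorem 2

The following lemma says that, under the current task weights, a competitor's total losses are at least $c$ times its total gains, up to an error proportional to $\delta$.

**Lemma 1** *Assume (1) and (2). Let $c\ge1$, and let $V$ be $\delta$-stationary of width $R\ge c\kappa^2(r+2q_0)+2\kappa q_1$. For $\dim W=r$, put $\Delta_t=\ell_t(W)-\ell_t(V)$ and $\omega_t=\psi_t'(\ell_t(V))/T$. Then*
$$\sum_t\omega_t\min(\Delta_t,c\Delta_t)\ge-2\kappa R\delta .$$

*Proof.* Rescaling the argument of $\mathcal L_t$ leaves $\ell_t$ unchanged, so assume $\mu_t=1$. Write $\ell_t=\ell_t(V)$. Let $\beta_t$ minimize $\mathcal L_t$ on $V$, and let $g_t=-\frac12\nabla\mathcal L_t(\beta_t)\in V^\perp$. For all $x$,
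$$\|x-\beta_t\|^2\le\mathcal L_t(x)-\ell_t+2g_t^\top(x-\beta_t)\le\kappa\|x-\beta_t\|^2. \tag{5}$$
Taking $x=0$ on the left and $x=\beta_t+g_t/\kappa$ on the right gives
$$\|\beta_t\|^2\le1-\ell_t,\qquad\|g_t\|^2\le\kappa\ell_t. \tag{6}$$

**Step 1: one rotation.** Fix unit vectors $v\in V$ and $w\perp V$. Put $a_t=v^\top\beta_t$ and $b_t=w^\top g_t$. Apply the upper bound in (5) to the point $(I+\xi wv^\top)(\beta_t+\xi b_tv/\kappa)\in V_\xi$. This gives
$$\ell_t(V_\xi)\le\ell_t-2a_tb_t\xi+(\kappa a_t^2-b_t^2/\kappa)\xi^2+\mathcal O(|\xi|^3).$$
The left side is $C^2$ in $\xi$, by the implicit function and envelope theorems, and equality holds at $\xi=0$. So its linear coefficient is $-2a_tb_t$, and its quadratic coefficient is at most the one displayed.

If $\ell_t\in\{0,1\}$, then $a_tb_t=0$ by (6), and only $\psi_t'$ enters the expansion of $F$. Using (2), we obtain $F_1=-2\sum_t\omega_ta_tb_t$ and
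$$-\delta\le F_2\le\sum_t\omega_t\Big(\kappa a_t^2-\frac{b_t^2}{\kappa}\Big)+2\sum_{t:\,0<\ell_t<1}\omega_t\Big(\frac{q_0}{\ell_t}+\frac{q_1}{1-\ell_t}\Big)a_t^2b_t^2. \tag{7}$$

**Step 2: summing over rotations.** Let $A=\sum_t\omega_t\beta_t\beta_t^\top$ and $G=\sum_t\omega_tg_tg_t^\top$. Let $\Lambda_n$ be the sum of the $n$ smallest eigenvalues of $A$ on $V$. Let $N_m$ be the sum of the $m$ largest eigenvalues of $G$.

Sum (7) over the $nm$ pairs $(v,w)$ of corresponding orthonormal eigenvectors. By (6), the sum of $a_t^2$ over $v$ is at most $1-\ell_t$, and the sum of $b_t^2$ over $w$ is at most $\kappa\ell_t$. So the last term of (7) contributes at most $2\kappa q_0\Lambda_n+2q_1N_m$. Multiplying by $\kappa$ gives
$$(n-2\kappa q_1)N_m\le\kappa^2(m+2q_0)\Lambda_n+\kappa Rm\delta. \tag{8}$$
This is trivial if $n=0$ or $m=0$. For $m>d-R$ it follows from the case $m=d-R$.

**Step 3: the competitor.** Put $z_t=\beta_t+g_t$. The lower bound in (5) reads $\mathcal L_t(x)\ge\ell_t-\|g_t\|^2+\|x-z_t\|^2$. Let $Y=(V+W)\cap V^\perp$, which has dimension at most $r$. Minimizing over $x\in W$, and then using $W\subseteq V\oplus Y$, we get
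$$\Delta_t\ge\|\beta_t\|^2-\|P_Wz_t\|^2\ge-\|P_Yg_t\|^2 .$$
Let $Z=\sum_t\omega_tz_tz_t^\top$. Since $\min(\Delta,c\Delta)=\Delta+(c-1)\min(\Delta,0)$,
$$\sum_t\omega_t\min(\Delta_t,c\Delta_t)\ge\operatorname{tr}A-\operatorname{tr}(P_WZ)-(c-1)N_r .$$

The bound on $F_1$ gives $\|Z-A-G\|\le\delta$. The matrix $A+G$ is block diagonal. Suppose that $k$ of its $r$ largest eigenvalues come from the block $V^\perp$, and put $n=R-r+k$. By Ky Fan's inequality, the right side above is at least
$$\Lambda_n-N_k-(c-1)N_r-r\delta. \tag{9}$$
The assumption on $R$ gives
$$y:=n-2\kappa q_1\ \ge\ \kappa^2\big[(k+2q_0)+(c-1)(r+2q_0)\big]\ \ge\ k+(c-1)r .$$
If $y=0$, then $k=0$ and $c=1$, so (9) is at least $-r\delta$. Otherwise, add (8) for $m=k$ to $c-1$ times (8) for $m=r$, and divide by $y$. This gives $N_k+(c-1)N_r\le\Lambda_n+\kappa R\delta$. So (9) is at least $-2\kappa R\delta$. ∎

Integrating (3) shows that, whenever $\psi_t(x)<\infty$,
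$$\psi_t(x+\Delta)-\psi_t(x)\ge\chi^{-1}\psi_t'(x)\min(\Delta,\chi^2\Delta). \tag{10}$$
Theorem 2 follows by summing (10) over the tasks and applying Lemma 1 with $c=\chi^2$. ∎

### 4.3. Proofs of Corollaries 1 and 2

In every model, $\mathcal R_t=\varrho_t(\ell_t)$ for a scalar function $\varrho_t$. In (M1) it is linear.

In (M2) and (M3), take $\mathcal L_t(\beta)=(\beta-\theta_t)^\top\Sigma_t(\beta-\theta_t)$. The residual $(\theta_t-\beta_t)^\top\mathbf x$ has variance $\ell_t$ and is independent of $B\mathbf x$. Let $\hat f_j$ be the orthonormal Hermite coefficients of the link. By Mehler's formula, the explained variance is
$$e(u)=\sum_{j\ge1}\hat f_j^{\,2}u^j,\qquad u=1-\ell_t .$$
Here $e(1)=1$, $e'(0)=(\mathbb Ef')^2$ and $e'(1)=\mathbb E[f'^2]$.

*Proof of Corollary 1.* For $\psi=\phi\circ\varrho$ we have
$$\psi''/\psi'\le q\,\varrho'/\varrho+\varrho''/\varrho' .$$
Since $\phi'$ is nondecreasing, $\psi$ inherits (3) from $\varrho$.

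In (M1) and (M2), $\varrho$ is concave with $\varrho(0)=0$ and $\varrho'(0)\le\chi\varrho'(1)$. Indeed, in (M2) we have $\varrho(x)=1-e(1-x)$. Thus (3) holds and $\varrho'/\varrho\le1/x$. So (2) holds with $(q_0,q_1)=(q,0)$.

In (M3), write $u=1-x$. Then $\varrho'(x)=\bar K(u)/u$, where $\bar K(u)=ue'(u)/e(u)$. This is the mean of a random degree $K$ with $\Pr(K=j)\propto\hat f_j^{\,2}u^j$. It is nondecreasing in $u$ and lies in $[1,\chi]$. This gives (3) and $\varrho''/\varrho'\le1/u$. Also,
$$\varrho(x)=\int_u^1\frac{\bar K(z)}{z}\,dz\ge\bar K(u)\,x,$$
so $\varrho'/\varrho\le1/(ux)=1/x+1/u$. Hence (2) holds with $(q_0,q_1)=(q,q+1)$. Theorem 2 now applies in all three models. ∎

*Proof of Corollary 2.* The function $\phi_\tau(z)=(\tau^p+z^p)^{1/p}$ has aversion $p-1$ and is jointly convex in $(z,\tau)$. Fix $W$ of width $r$ with finite risks, and let $\tau'\ge\tau_0$. The optimality of $\tau$ gives $\partial_\tau J(V,\tau)\,(\tau'-\tau)\ge0$. By joint convexity,
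$$J(W,\tau')-J(V,\tau)\ge\frac1{\alpha T}\sum_t\phi_\tau'(\mathcal R_t(V))\,[\mathcal R_t(W)-\mathcal R_t(V)]\ge0 .$$
The last step uses (10) for $\varrho_t$ and Lemma 1 for the costs $\phi_\tau\circ\varrho_t$.

We use the identity $\mathrm{Worst}_\alpha=\min_{\tau\ge0}\{\tau+\frac1{\alpha T}\sum_t(\mathcal R_t-\tau)_+\}$ from [17]. Since $\phi_\tau(z)\ge\max(\tau,z)$, it gives $\mathrm{Worst}_\alpha(V)\le J(V,\tau)$.

Let $\tau_*$ attain the minimum for $W$, and put $\tau_1=\alpha^{-1/p}\tau_*$. Then
$$\phi_{\tau_1}(z)\le\phi_{\tau_1}(\tau_*)+(z-\tau_*)_+\le\tau_1(1+\alpha/p)+(z-\tau_*)_+ .$$
Therefore $J(W,\tau_1)\le(1+1/p)\alpha^{-1/p}\,\mathrm{Worst}_\alpha(W)$. Finally, take $\tau'=\tau_1+\tau_0$, and use $\partial_\tau J\le1$ and $1+1/p\le e^{1/p}$. ∎

### 4.4. Proofs of Theorem 3 and Corollary 3

*Proof of Theorem 3.* Sufficiency is Theorem 2 with $q_0=q_1=Q/2$.

For failure, fix $x\in(0,1)$, and put $u=1-x$ and $\rho=\psi''(x)/\psi'(x)$. Take a block from Section 4.1 with $a=b=1$, $\dim V=n$, $\dim V^\perp=m$, $\lambda=u/n$ and $\nu=x/m$. Put
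$$D=1/\lambda-1/\nu=n/u-m/x .$$
The coefficient in (4) is $\psi'(x)\lambda\nu(2\rho-D)$. So $V$ is a strict local minimum if $D<2\rho$. The conditions on $x$ below are open, so we may assume that $x/u$ is irrational. Then $D$ can be placed in any open interval, with $n$ and $m$ arbitrarily large.

Suppose that $s<2\rho\min(x,u)$. Choose $s/\min(x,u)<D<2\rho$ and let $r=n-s$.

- If $r\ge m$, keep all coordinates except $m+s$ of those in $V$. Every task has loss $(m+s)u/n<x$.
- If $r<m$, keep $r$ coordinates of $V^\perp$. Every task has loss $1-rx/m<x$.

In both cases a representation of width $r$ beats $V$.

Now suppose that $\rho<0$. Choose $2\rho-1<D<2\rho$ and take two copies of the block in orthogonal spaces. The expansion in Section 4.1 remains diagonal in the entries of $X$. Entries that connect the two copies have coefficient proportional to $\lambda-\nu=-\lambda\nu D>0$. So $V\oplus V$ is a strict local minimum.

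Fix a small $\eta>0$ with $\psi(x-\eta)+\psi(x+\eta)<2\psi(x)$. Add $j=\lfloor\eta/\nu\rfloor$ coordinates to the first copy of $V$ and remove $j+s$ from the second. The width drops by $s$. As $n\to\infty$ we have $\lambda/\nu\to1$, so the losses tend to $x-\eta$ and $x+\eta$. The narrower representation is therefore better for large $n$. ∎

*Proof of Corollary 3.* The cost has $\psi'(x)=e(u)^{-\gamma}e'(u)$, where $u=1-x$. With the random degree $K\in[1,k]$ from Section 4.3,
$$u\,\frac{\psi''}{\psi'}=\gamma\,\mathbb EK-\frac{\mathbb E[K(K-1)]}{\mathbb EK}. \tag{11}$$
We have $\mathbb E[K(K-1)]\le k(\mathbb EK-1)\le k(\mathbb EK)^2/4$. Equality holds when $K\in\{1,k\}$ and $\mathbb EK=2$, which some link realizes. So the cost is convex for all links exactly when $\gamma\ge k/4$.

In that case $\gamma\ge1$. Since $\mathbb EK^2\ge(\mathbb EK)^2$, the expression (11) is at most $q_1=1+(\gamma-1)k$. Theorem 2 gives sufficiency. For the Hermite link of degree $k$, (11) equals $q_1$ everywhere, so $Q=2q_1$. Both failure claims now follow from the constructions for Theorem 3, which use the cost only on $(0,1)$. ∎

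### 4.5. Proof of Theorem 4

**Part (a): the base problem.** By the PCP theorem [18], there is an absolute $\eta>0$ for which the following is NP-hard: distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a $48\eta$ fraction of the clauses.

Introduce real unknowns for the variables, a global unknown $z_0$, and two unknowns $a,a'$ for each clause. A literal is plus or minus its variable. For each clause, impose
$$l_1+l_2+l_3=z_0+a+a',$$
and list these six numbers as coordinates. The resulting vectors form a rational subspace $E\subset\mathbb R^n$.

If the formula is satisfiable, $E$ contains a vector in $\{\pm1\}^n$. In the other case, take any $z\in E$, flip its sign so that $z_0\ge0$, and read an assignment from the signs. Every violated clause has a coordinate with $|z_i^2-1|\ge1/4$. Otherwise its left side would be below $-9/4$ and its right side above $-7/4$. So the mean of $|z_i^2-1|$ is at least $2\eta$, and hence
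$$\frac1n\sum_i(z_i^2-1)_+\ge\eta\qquad\text{for all }z\in E\text{ with }\|z\|^2=n. \tag{12}$$

**The tasks.** Put $b^2=\frac15\ln(1/\alpha)$. Choose a perfect square $M=2m$ with
$$\frac{\eta b}{56\varepsilon}\le\sqrt m\le\frac{\eta b}{28\varepsilon}.$$
For small $c_0$ this is possible, and we also have $b\ge4$, $m\ge4b^2$ and $19(\varepsilon+s/M)\le\eta/2$.

Let $\Pi$ project $(\mathbb R^n)^M$ onto $E^M$, and let $r=\dim E^M-M$. Use two families of tasks, duplicated to have equal size:
$$\sqrt{Mn}\,\Pi e_{j,i}\quad(j\in[M],\ i\in[n]),\qquad\sqrt n\,\Pi\sum_{j=1}^M\sigma_je_{j,i_j}\quad(\sigma_j=\pm1,\ i_j\in[n]).$$
Their number is polynomial in $n$. Set $\tau=M$. Dividing the vectors by $\sqrt n$ and $\tau$ by $n$ makes the instance rational.

If $E$ contains a sign vector, let $W$ be the orthogonal complement in $E^M$ of its $M$ copies. Then $W$ has width $r$, and every task has risk exactly $M$.

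Now assume (12), and suppose that $V$ has width $r+s$ and $\mathrm{Worst}_\alpha(V)\le(1+\varepsilon)M$. Let $L$ project onto a subspace of $E^M\cap V^\perp$ of dimension $M-s$. For independent uniform indices $i_j$, put
$$x_j=\sqrt n\,Le_{j,i_j},\qquad C_j=\mathbb Ex_jx_j^\top,\qquad\delta_j=\mathbb E\big|\|x_j\|^2-1\big| .$$
Then $\sum_jC_j=L$. The risks in the two families dominate $M\|x_j\|^2$ and $\|\sum_j\sigma_jx_j\|^2$, respectively. So each of these has mean at most $(1+\varepsilon)M$ on every event of probability at least $2\alpha$ within its family.

**The norms are nearly constant.** For uniform $j$, the variable $\|x_j\|^2$ has mean $1-s/M$, and its upper half has mean at most $1+\varepsilon$. Its mean absolute deviation from a median is the difference of these two means, so it is at most $\varepsilon+s/M$. The triangle inequality gives
$$\bar\delta:=\frac1M\sum_j\delta_j\le3(\varepsilon+s/M).$$

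**Different copies overlap.** The number $\lambda=\|C_j\|\le1$ is also the top eigenvalue of the $j$th diagonal block of $L$. If $\lambda>0$, this block has a top eigenvector $z\in E$ with $\|z\|^2=n$, and $\|x_j\|^2\ge\lambda z_{i_j}^2$. By (12), $\delta_j\ge\eta-(1-\lambda)$. This also holds if $\lambda=0$. Hence
$$\|C_j\|_F^2\le\lambda(1+\delta_j)\le1-\eta+2\delta_j .$$

Let $\bar x_j=x_j\mathbf 1\{\|x_j\|^2\le2\}$, with second moment $\bar C_j\preceq C_j$. Then $\operatorname{tr}(C_j-\bar C_j)\le2\delta_j$. The matrix $\bar C=\sum_j\bar C_j$ has rank at most $M-s$, so
$$\|\bar C\|_F^2\ge2\operatorname{tr}\bar C-(M-s)\ge M-s-4M\bar\delta .$$
Subtracting the terms $\|\bar C_j\|_F^2$ gives
$$\sum_{j\ne k}\operatorname{tr}(\bar C_j\bar C_k)\ge\eta M-s-6M\bar\delta\ge\eta m .$$
By averaging, some partition of $[M]$ into halves $I,I'$ has $\sum_{j\in I,\,k\in I'}\operatorname{tr}(\bar C_j\bar C_k)\ge\eta m/4$.

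Put $S=\sum_{k\in I'}\sigma_kx_k$. For $j\in I$, put $Z_j=\sum_{k\in I'}(\bar x_j^\top\bar x_k)^2$. Given $x_j$, this is a sum of independent terms in $[0,4]$ with total mean at most $2$. Thus $\mathbb EZ_j^2\le6\,\mathbb EZ_j$, and Hölder's inequality gives $\mathbb E\sqrt{Z_j}\ge\mathbb EZ_j/\sqrt6$. Khintchine's inequality, $\mathbb E|\sum_k\sigma_ky_k|\ge\|y\|/\sqrt2$, now yields
$$\sum_{j\in I}\mathbb E|x_j^\top S|\ge\frac{\eta m}{4\sqrt{12}}\ge\frac{\eta m}{14}. \tag{13}$$

**A badly served group.** For $j\in I$, let $\varsigma_j\in\{\pm1\}$ be the sign of $x_j^\top S$, and let $\sigma_j'=\sigma_j\varsigma_j$. The $\sigma_j'$ are independent uniform signs, independent of $S$ and of all the $x_k$. Let $\mathcal E$ be the event
$$b\sqrt m\le\sum_{j\in I}\sigma_j'\le2b\sqrt m .$$
Under independent signs of mean $3b/(2\sqrt m)$, Chebyshev's inequality gives $\mathcal E$ probability at least $3/4$. On $\mathcal E$, that law has density at most $e^{3b^2}$ relative to the uniform law. So $\Pr(\mathcal E)\ge\frac34\alpha^{3/5}\ge2\alpha$.

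Given $\mathcal E$, the signs $\sigma_j'$ are exchangeable. Their mean is at least $b/\sqrt m$, and their pairwise products have a common mean $\omega\in[0,4b^2/m]$. Hence
$$\mathbb E\Big[\big\|\textstyle\sum_{j\in I}\sigma_jx_j\big\|^2\,\Big|\,\mathcal E\Big]=(1-\omega)\sum_{j\in I}\mathbb E\|x_j\|^2+\omega\,\mathbb E\big\|\sum_{j\in I}\varsigma_jx_j\big\|^2\ge\sum_{j\in I}\mathbb E\|x_j\|^2-8b^2 .$$
Adding $\mathbb E\|S\|^2$ and the cross term, which is bounded by (13), gives
$$\mathbb E\Big[\big\|\textstyle\sum_j\sigma_jx_j\big\|^2\,\Big|\,\mathcal E\Big]\ge M-s-8b^2+\eta b\sqrt m/7 .$$
Since $\varepsilon M\le\eta b\sqrt m/14$, this exceeds $(1+\varepsilon)M$ by at least
$$\frac{b^2}{\varepsilon}\Big(\frac{\eta^2}{784}-5c_0-8\varepsilon\Big).$$
This is positive for small $c_0$, a contradiction.

**Part (b).** Under the exponential time hypothesis, the $2\to4$ norm of a matrix has no polynomial-time approximation within any constant factor [19]. Take a matrix with nonzero rows $a_1,\dots,a_n$, scaled so that the largest has norm one. Create $\lceil n\|a_i\|^4\rceil$ tasks with direction $a_i/\|a_i\|$.

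The total explained variance is $\Phi(V)=\sum_t\|P_V\theta_t\|^4$. Its maximum $\Phi_1$ over lines is between $n$ and $2n$ times $\max_{\|v\|=1}\sum_i(a_i^\top v)^4$. If $V$ has width $R$, a uniform unit vector in $V$ shows that $\Phi_1\ge3\Phi(V)/(R(R+2))$. So finding $V$ with $\Phi(V)\ge\Phi_1$ would approximate the norm within a constant factor. ∎

## 5. DISCUSSION

We have determined the worst-case width at which fair multitask training has no stationary point worse than a narrower optimum. For hidden groups, a fair objective reduces the required width from linear to logarithmic in the imbalance. The guarantees concern the objective being optimized, whether population or empirical. We prove no new generalization bound.

The single-index assumption cannot simply be dropped. Let $\mathbf x=(x_0,\dots,x_R)$ be standard Gaussian, and let task $t\in[R]$ have target
$$\eta x_t+\sqrt{(1-\eta^2)/2}\,(x_0^2-1),\qquad0<\eta^2<1/2 .$$
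With $P=P_V$, its explained variance is $\eta^2P_{tt}+(1-\eta^2)P_{00}^2$. At width $R$ we have $P_{00}=\sum_t(1-P_{tt})$. So $\operatorname{span}(e_1,\dots,e_R)$ is a strict local minimum of every $C^1$ objective with positive partial derivatives in the risks. Yet the single feature $x_0$ is better for every task. It remains open which training methods give comparable guarantees for tasks that depend on several directions.

## 6. REFERENCES

[1] Y. Li and S. Oymak, "On the fairness of multitask representation learning," in *ICASSP*, 2023.

[2] J. Huang et al., "Why larger models learn more: Effects of capacity, interference, and rare-task retention," *arXiv:2605.29548*, 2026.

[3] T. Li, M. Sanjabi, A. Beirami, and V. Smith, "Fair resource allocation in federated learning," in *ICLR*, 2020.

[4] T. Hashimoto, M. Srivastava, H. Namkoong, and P. Liang, "Fairness without demographics in repeated loss minimization," in *ICML*, 2018.

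[5] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Transactions on Networking*, 2000.

[6] S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, and S. Vempala, "The price of fair PCA: One extra dimension," in *NeurIPS*, 2018.

[7] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala, "Multi-criteria dimensionality reduction with applications to fairness," in *NeurIPS*, 2019.

[8] Z. Song, A. Vakilian, D. P. Woodruff, and S. Zhou, "On socially fair low-rank approximation and column subset selection," *arXiv:2412.06063*, 2024.

[9] G. Zalcberg and A. Wiesel, "Fair principal component analysis and filter design," *IEEE Transactions on Signal Processing*, 2021.

[10] P. Baldi and K. Hornik, "Neural networks and principal component analysis: Learning from examples without local minima," *Neural Networks*, 1989.

[11] W. Ha, H. Liu, and R. F. Barber, "An equivalence between critical points for rank constraints versus low-rank factorizations," *SIAM Journal on Optimization*, 2020.

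[12] R. Y. Zhang, "Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization," *arXiv:2207.01789*, 2022.

[13] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality," in *COLT*, 2017.

[14] A. Bietti, J. Bruna, and L. Pillaud-Vivien, "On learning Gaussian multi-index models with gradient flow," *arXiv:2310.19793*, 2023.

[15] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," *ACM Transactions on Algorithms*, 2016.

[16] N. Boumal, P.-A. Absil, and C. Cartis, "Global rates of convergence for nonconvex optimization on manifolds," *IMA Journal of Numerical Analysis*, 2019.

[17] R. T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *Journal of Banking & Finance*, 2002.

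[18] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, 1998.

[19] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," in *STOC*, 2012.
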